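\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\G}{\mathcal{G}}

\title{\LARGE \bf The Cost of Smooth Feedback in Pointing a Fast-Spinning Rigid Body with Uncertain Inertia and Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully actuated, frictionless rigid body must hold a fixed pointing direction and a fixed spin rate. Its control moment is delayed, and its inertia is constant but uncertain. We determine how the smallest achievable error envelope grows with the angle $\tau$ through which the body spins during one delay. The envelope is measured by the worst-case small-signal peak gain from disturbance moments to the error and the control moment. Let the body be axisymmetric, with its ratio of axial to transverse inertia in a fixed interval of half-width $a$ that excludes one. As $\tau\to\infty$, the best gain is $\exp((1+o(1))a\tau)$ among laws of any order that are differentiable at zero error and time-invariant in the body frame. It is $\exp(\Theta(\sqrt{a\tau}))$ among differentiable laws that may vary in time, and $\Theta(\tau)$ when differentiability is dropped. The lower bounds also hold for a one-parameter uncertainty family through any asymmetric body that spins about its major or minor axis.
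\end{abstract}

\section{Introduction}
Vectored propellers and spinning spacecraft must control a pointing direction and the angular velocity about it (PDAV). Ramp and Papadopoulos proposed a smooth geometric law for this task \cite{Ramp}. Their analysis \cite{Proof} places the errors in an envelope, caused by errors in the model parameters, that shrinks as a gain is raised. At high spin the actuators must follow fast nutation oscillations \cite{Global}. Raj, Colombo and Simha observe that delays then magnify the errors made in cancelling the gyroscopic moment, and design a law that avoids the cancellation \cite{Raj}. These works analyze particular laws. They leave open how small an envelope \emph{any} law can guarantee when the inertia is uncertain and the loop has a delay.

Prior work on such limits is mostly for linear plants. Delay imposes sensitivity trade-offs \cite{FL}. Robust stabilization against one real parameter reduces to interpolation by a conformal map when the parameter enters with rank one \cite{Tann}, and related methods bound the delay margin \cite{MM,RKL}. For a known discrete-time plant, time variation does not improve the peak gain of linear feedback \cite{SD}. Under parametric uncertainty, periodic laws can improve margins \cite{KPT}. The best peak gain of adaptive control is known for a scalar discrete-time plant \cite{Ho}.

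In this paper the growth of the best small-signal envelope at high spin is found for an axisymmetric, frictionless body holding a constant command. There are three different answers. It is exponential for smooth time-invariant laws, and the exponent is determined exactly. It is exponential in a square root for smooth time-varying laws. It is linear for laws that need not be smooth at zero error. We are not aware of an earlier determination of either exponential scale, even for a single uncertain oscillator.

Several tools are borrowed. The conformal map is that of \cite{Tann}. Here the inertia enters with rank two, so we combine the map with a function from the theory of the symmetrized bidisc \cite{AY}. The test function is a Dolph--Chebyshev window \cite{Maas}, and the underlying effect is the exponential cost of superoscillation \cite{FK}. Subharmonicity in a parameter is used in the spirit of \cite{Herman,BE}. The periodic law is built from generalized holds \cite{Kabamba}.

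\section{Kinetics}
Let $\mathbf Q\in\mathrm{SO}(3)$ be the attitude, $\mathbf q=\mathbf Q\mathbf e_3\in\mathrm S^2$ the pointing direction and $\boldsymbol\omega$ the body angular velocity. The command is a fixed $\mathbf q_d\in\mathrm S^2$ and a spin rate $\Omega>0$. The axial inertia $J_3$ is known. Time is measured in units of $1/\Omega$ and moments in units of $J_3\Omega^2$. A physical delay $T_d$ then becomes $\tau=\Omega T_d$, and
\begin{equation}\label{eq:plant}
\dot{\mathbf Q}=\mathbf Q\boldsymbol\omega^\times,\qquad
\mathbf J\dot{\boldsymbol\omega}+\boldsymbol\omega\times\mathbf J\boldsymbol\omega=\mathbf u(t-\tau)+\mathbf d(t).
\end{equation}
Here $\mathbf J=\operatorname{diag}(J_1,J_2,1)$, the moment $\mathbf d$ is a disturbance, and $\mathbf u(t)=0$ for $t<0$.

The inertia is an unknown constant member of the family
\begin{equation}\label{eq:family}
\begin{gathered}
1/J_k=1+\theta m_k>0,\quad k=1,2,\quad m_1m_2=1,\\
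\theta\in I=[\theta_0-a,\theta_0+a],\qquad 0<a<\theta_0 .
\end{gathered}
\end{equation}
The numbers $m_1,m_2,\theta_0,a$ are known and fixed. The parameter $\theta$ is the nutation frequency in the body frame. Every body whose third axis is strictly major or minor lies in such a family, and every neighborhood of its inertia contains one. The axisymmetric case is $m_1=m_2=\pm1$. The ratio $\rho=1/J_1$ then ranges over an interval $[\rho_-,\rho_+]$ of half-width $a$, with $\rho_->0$, that excludes one.

\section{Pointing direction and angular velocity control}
\subsection{Error dynamics}
The error is $\mathbf e=[\mathbf Q^T\mathbf q_d-\mathbf e_3;\ \boldsymbol\omega-\mathbf e_3]$. Near zero it has coordinates $(\gamma,w,\sigma)$, where $\gamma,w\in\mathbb R^2$ are the transverse parts of $\mathbf Q^T\mathbf q_d$ and $\boldsymbol\omega$, and $\sigma=\omega_3-1$. Put
\[
\mathbf S=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
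\mathbf M=\operatorname{diag}(m_1,m_2),\quad \mathbf R_\theta=\mathbf I+\theta\mathbf M .
\]
With the transverse momentum $z=\mathbf R_\theta^{-1}w$, equation \eqref{eq:plant} gives
\begin{equation}\label{eq:err}
\begin{aligned}
\dot z&=(1+\sigma)\theta\mathbf S\mathbf Mz+u_\perp(t-\tau)+d_\perp,\\
\dot\gamma&=-(1+\sigma)\mathbf S\gamma+(\mathbf q^T\mathbf q_d)\mathbf Sw,\\
\dot\sigma&=z_1w_2-z_2w_1+u_3(t-\tau)+d_3 .
\end{aligned}
\end{equation}
The eigenvalues of $\mathbf S\mathbf M$ are $\pm i$.

\subsection{Control laws and the envelope}
A \emph{law} is a causal map from continuous error histories to locally bounded measurable moments that sends zero to zero. It may depend on $\tau$ and on the family, but not on $\theta$.

A law is \emph{smooth} if it is Fr\'echet differentiable at $(\gamma,w,\sigma)=0$ in the supremum norm, on each bounded time interval. It is \emph{time-invariant} if delaying an error history that starts from zero delays the moment by the same amount. The law of \cite{Ramp}, with a diagonal inertia estimate and no friction or external moment terms, has both properties. So does any autonomous smooth dynamic feedback of $\mathbf e$, adaptive or not, that starts at an equilibrium with zero moment.

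The \emph{gain} of a law is the envelope per unit of small disturbance,
\begin{equation}\label{eq:gain}
\G=\limsup_{\delta\downarrow0}\ \frac1\delta\sup\big(|\mathbf e(t)|+|\mathbf u(t)|\big).
\end{equation}
The supremum is over $t\ge0$, $\theta\in I$ and measurable $\mathbf d$ with $|\mathbf d|\le\delta$, starting from $\mathbf e(0)=0$. Let $\G_{\rm TI}$, $\G_{\rm TV}$ and $\G_{\rm all}$ be the infima of $\G$ over smooth time-invariant laws, smooth laws and all laws.

\textit{Proposition 1:} For an axisymmetric family \eqref{eq:family} and $\tau\to\infty$,
\begin{gather}
\log\G_{\rm TI}=(1+o(1))\,a\tau,\label{eq:TI}\\
\tfrac12\sqrt{a\tau}\le\log\G_{\rm TV}\le C_*\sqrt{a\tau},\label{eq:TV}\\
\tau\le\G_{\rm all}\le C\tau.\label{eq:all}
\end{gather}
The inequalities hold for all sufficiently large $\tau$. The constant $C_*$ is absolute, and $C$ depends on the family. The three lower bounds hold for every family \eqref{eq:family}, and hence for every uncertainty set containing one.

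The bound $\G\ge\tau$ is immediate, since $\mathbf d=\delta\mathbf e_3$ produces $\sigma(\tau)=\delta\tau$ before any control acts. The rest is proved in Propositions 2--6. Throughout, $\tau$ is large. The letters $c,C$ denote positive constants that do not depend on $\tau$, $\theta$ or the law.

\section{Lower bounds for smooth laws}
Fix a smooth law with $\G<\infty$ and take $d_3=0$. On a bounded interval, the response to $\delta\mathbf d$ divided by $\delta$ converges uniformly to the response of the linearized loop. This follows by integrating over successive intervals of length $\tau$.

In the linearized loop $\gamma$ is determined by $w$, and $\sigma$ by $u_3$, through equations that do not contain $\theta$. Eliminating them and writing $d=d_\perp$ gives
\begin{equation}\label{eq:loop}
\mathbf N_\theta w=\mathcal Kw+d,\qquad
\mathbf N_\theta=(\partial_t-\theta\mathbf S\mathbf M)\mathbf R_\theta^{-1}.
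\end{equation}
The operator $\mathcal K$ is linear, independent of $\theta$ and bounded on bounded intervals. The value $(\mathcal Kw)(t)$ depends only on $w$ up to time $t-\tau$, and it is zero for $t<\tau$. If the law is time-invariant, so is $\mathcal K$. By \eqref{eq:gain},
\begin{equation}\label{eq:lin}
\sup|w|,\ \sup|\mathcal Kw|\le\G\sup|d|\qquad(\theta\in I).
\end{equation}
A subscript $0$ refers to $\theta=\theta_0$.

\subsection{Time-invariant laws}
\textit{Proposition 2:} For every family \eqref{eq:family}, $\liminf_{\tau\to\infty}\tau^{-1}\log\G_{\rm TI}\ge a$.

\textit{Proof:} By \eqref{eq:lin}, the map $d\mapsto w$ is convolution with a kernel of $L^1$ norm at most $C\G$. Its Laplace transform $\mathbf G_\theta(s)$ is analytic for $\Rea s>0$, continuous for $\Rea s\ge0$, and bounded by $C\G$.

\textit{Roots in the parameter plane:} Comparing \eqref{eq:loop} at $\theta\in I$ and at $\theta_0$ gives
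\[
\mathbf G_0-\mathbf G_\theta=\mathbf G_0(\mathbf N_\theta-\mathbf N_0)\mathbf G_\theta .
\]
Thus $\mathbf X_\theta=\mathbf I+\mathbf G_0(\mathbf N_\theta-\mathbf N_0)$ has the inverse $\mathbf I-\mathbf G_\theta(\mathbf N_\theta-\mathbf N_0)$, and $\mathbf X_\theta\mathbf G_\theta=\mathbf G_0$. For complex $\theta$ near $\theta'\in I$,
\begin{equation}\label{eq:near}
\mathbf X_\theta=\mathbf X_{\theta'}\big(\mathbf I+\mathbf G_{\theta'}(\mathbf N_\theta-\mathbf N_{\theta'})\big).
\end{equation}
The matrix $\mathbf X_\theta\mathbf R_\theta$ is affine in $\theta$. Hence
\[
F(s,\theta)=\det(\mathbf X_\theta\mathbf R_\theta\mathbf R_0^{-1})
\]
is a polynomial in $\theta$ of degree at most two, with $F(s,\theta_0)=1$. Its roots $\theta_1(s),\theta_2(s)$, possibly infinite, avoid $I$ for $\Rea s\ge0$. By \eqref{eq:near}, their distance from $I$ is at least $c/\G$ when $|s|\le\theta_0+a$.

The odd function
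\[
\varphi(p)=\frac{a}{p+\sqrt{p^2+a^2}},\qquad \sqrt{p^2+a^2}\sim p\ \text{ at }\infty,
\]
maps the complement of $[-ia,ia]$ in the Riemann sphere conformally onto the unit disc. Its inverse is $\frac a2(\lambda^{-1}-\lambda)$. Put $\lambda_k(s)=\varphi(i(\theta_k(s)-\theta_0))$. Then $|\lambda_k|<1$, and
\begin{equation}\label{eq:gap}
1-|\lambda_k(s)|\ge c/\G\qquad(\Rea s\ge0,\ |s|\le\theta_0+a).
\end{equation}
The symmetric functions $\lambda_1+\lambda_2$ and $P=\lambda_1\lambda_2$ are analytic in the open half-plane and continuous up to the axis.

Without feedback, $\mathbf G_0=\mathbf N_0^{-1}$ and $F=(s^2+\theta^2)/(s^2+\theta_0^2)$. The images of the two roots are then
\[
\varphi_1=\varphi(s-i\theta_0),\qquad\varphi_2=-\varphi(s+i\theta_0).
\]
The open-loop and closed-loop kernels agree on $[0,\tau)$, so $\mathbf G_0-\mathbf N_0^{-1}=O(e^{-\tau s})$ as $s\to+\infty$ along the reals. The symmetric functions of the $\lambda_k$ are analytic in those of the $(\theta_k-\theta_0)^{-1}$, which tend to zero. They therefore differ from their open-loop values by $O(s^2e^{-\tau s})$. They are also bounded, so \eqref{eq:PL} gives
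\begin{equation}\label{eq:match}
\begin{aligned}
|(\varphi_1-\lambda_1)(\varphi_1-\lambda_2)|&\le4e^{-\tau\Rea s},\\
|P-\varphi_1\varphi_2|&\le2e^{-\tau\Rea s}.
\end{aligned}
\end{equation}
These constants do not involve the law.

\textit{Positivity on the band:} Write $p=s-i\theta_0$ and define
\[
D=\frac{(\varphi_1-\lambda_1)(\varphi_1-\lambda_2)}{\varphi_1^2-P},\qquad
\frac1D=\frac12\sum_{k=1}^2\frac{\varphi_1+\lambda_k}{\varphi_1-\lambda_k}.
\]
On the segment $p\in[-ia,ia]$ we have $|\varphi_1|=1$. There
\[
\Rea\frac1D=\frac12\sum_k\frac{1-|\lambda_k|^2}{|\varphi_1-\lambda_k|^2},\qquad
\frac1{|D|^2}\le\sum_k\frac2{|\varphi_1-\lambda_k|^2}.
\]
Together with \eqref{eq:gap}, this yields
\begin{equation}\label{eq:pos}
\Rea D\ge c/\G\qquad(p\in[-ia,ia]).
\end{equation}

\textit{Absence of poles:} Fix $b\in(0,a)$ and $\epsilon>0$; constants may now depend on them. Let $\mathcal O$ be the union of the rectangles
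\begin{align*}
\mathcal O_1&=\{0\le\Rea p\le\eta,\ |\Ima p|\le b\},\\
\mathcal O_2&=\{\eta\le\Rea p\le r,\ |\Ima p|\le r\}.
\end{align*}
Let $\mathcal C$ be the part of its boundary off the imaginary axis. Choose $r$ large and then $\eta$ small, independently of $\tau$, so that
\begin{equation}\label{eq:cont}
\Rea\big(\sqrt{p^2+b^2}-p\big)\le\epsilon\quad\text{on }\mathcal C.
\end{equation}
This is possible because the left side tends to zero at infinity and vanishes on the imaginary axis for $|p|\ge b$.

Since $\theta_0>a$, we have $|\varphi_2|\le\kappa<1$ on $\mathcal O_1$. After reducing $\eta$, we also have there
\[
|\varphi_1|\ge(1+\kappa)/2,\qquad |\varphi_1|^2\ge1-C\Rea p .
\]
On $\mathcal O_2$ the function $\varphi_1(\varphi_1-\varphi_2)$ has no zeros, because $\varphi$ is injective and $s\neq0$. By \eqref{eq:match}, $|\varphi_1^2-P|\ge c$ on $\mathcal O_2$.

On $\mathcal O_1$, \eqref{eq:match} gives $|\varphi_1|^2-|P|\ge c$ whenever $\Rea p\ge x_0/\tau$, for a sufficiently large constant $x_0$. For $0<\Rea p\le x_0/\tau$, apply \eqref{eq:SP} to $P$ with the comparison point $x_0/\tau+i\Ima p$. This gives $1-|P|\ge c\tau\Rea p$, and so
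\[
|\varphi_1|^2-|P|\ge(c\tau-C)\Rea p\ge\Rea p .
\]
On the axis itself, $|P|<1=|\varphi_1|$. Thus $D$ is analytic inside $\mathcal O$ and continuous on $\mathcal O$. Moreover
\begin{equation}\label{eq:Dbound}
|(p^2+b^2)D|\le Ce^{-\tau\Rea p}\quad\text{on }\mathcal C.
\end{equation}
Here the factor $p^2+b^2$ compensates for the small denominator near $p=\pm ib$.

\textit{Contour integration:} The function
\[
\Phi(p)=(p^2+b^2)\cosh\big(\tau\sqrt{p^2+b^2}\big)
\]
is entire and is nonnegative on $[-ib,ib]$. Its integral over that segment is at least $ce^{(b-\epsilon)\tau}$. By \eqref{eq:cont} and \eqref{eq:Dbound}, $|D\Phi|\le Ce^{\epsilon\tau}$ on $\mathcal C$. Cauchy's theorem and \eqref{eq:pos} give
\[
\frac c\G\,e^{(b-\epsilon)\tau}\le\Rea\int_{-b}^b(D\Phi)\big|_{p=i\nu}\,d\nu\le Ce^{\epsilon\tau}.
\]
Hence $\G\ge ce^{(b-2\epsilon)\tau}$. Let $\tau\to\infty$, and then $b\uparrow a$ and $\epsilon\downarrow0$. $\blacksquare$

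\subsection{Time-varying laws}
\textit{Proposition 3:} For every family \eqref{eq:family} and all large $\tau$, $\log\G_{\rm TV}\ge\frac12\sqrt{a\tau}$.

\textit{Proof:} Let $\mathcal U$ be the map $d\mapsto\mathcal Kw$ of the loop \eqref{eq:loop} at $\theta_0$. For a general $\theta$, let $v=\mathbf N_\theta w$ be the total moment, and put $\mathcal E_\theta=\mathbf N_0\mathbf N_\theta^{-1}-\mathbf I$. Then $(\mathbf N_0-\mathcal K)w=d+\mathcal E_\theta v$, so
\begin{equation}\label{eq:fix}
v=d+\mathcal U(d+\mathcal E_\theta v).
\end{equation}
The signal $\mathcal E_\theta v$ is a linear combination of $v$ and of
\[
z(t)=\int_0^te^{\theta\mathbf S\mathbf M(t-t')}v(t')\,dt',
\]
with matrix coefficients that are polynomial in $\theta$. We use \eqref{eq:fix} to define $v$ for complex $\theta$ and complex signals. Because $\mathcal U$ is delayed, the equation is solved in finitely many steps on any bounded interval.

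Let $\mathbf h$ and $\mathbf h^\sharp$ be right and left eigenvectors of $\mathbf S\mathbf M$ for the eigenvalue $i$, with $\mathbf h^\sharp\mathbf h=1$. Apply $d(t)=e^{i\theta t}\mathbf h$ and set
\[
Z(\theta)=\frac{e^{-i\theta T}\mathbf h^\sharp z(T)}T=\frac1T\int_0^Te^{-i\theta t}\mathbf h^\sharp v(t)\,dt .
\]
This function is entire. By \eqref{eq:lin} we can take $T=C\G$ so that $|Z|\le e^{-1}$ on $I$.

Put $y_0=3\tau^{-1}\log\G$. We may assume $y_0\le1/2$, as otherwise there is nothing to prove. Consider the rectangle
\[
\theta=\theta_0+x-iy,\qquad|x|\le a,\quad0\le y\le2y_0 .
\]
Use the norm $\|v\|=\sup_{[0,T]}e^{-\alpha t}|v(t)|$, with $\alpha=\max(y,y_0)+1/T$. In this norm $\|d\|\le C$ and $\|\mathcal E_\theta\|\le CT$. The delay and \eqref{eq:lin} give
\[
\|\mathcal U\|\le C\G e^{-\alpha\tau}\le C\G^{-2}.
\]
Since $\G\ge\tau$ is large, \eqref{eq:fix} implies $\|v-d\|\le C/\G$. Consequently $|Z-1|\le C/\G$ for $y\ge y_0$. In the whole rectangle, $|Z|\le Ce^{y_0T}\le e^T$.

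The function
\[
H=2\cos\frac{\pi(y-y_0)}{3y_0}\ \frac{\cosh(\pi x/3y_0)}{\cosh(\pi a/3y_0)}
\]
is harmonic and positive in the rectangle, and $H\ge1$ on the sides $|x|=a$. The inequality
\[
\log|Z|\le\frac y{2y_0}-1+\frac C\G+(T+1)H
\]
holds on all four sides. It therefore holds inside, since $\log|Z|$ is subharmonic. At $x=0$, $y=y_0$ it reads
\[
-\frac C\G\le-\frac12+\frac C\G+4(T+1)e^{-\pi a/(3y_0)}.
\]
Thus $\log\G+C\ge\pi a\tau/(9\log\G)$. The claim follows because $\pi/9>1/4$. $\blacksquare$

\section{Control laws attaining the bounds}
From now on the body is axisymmetric. Identify $\mathbb R^2$ with $\mathbb C$, so that $\mathbf S=i$. Remove the commanded spin by setting
\[
\zeta=e^{it}z,\quad\xi=e^{it}\gamma,\quad v(t)=e^{it}u_\perp(t-\tau),
\]
and put $v_3(t)=u_3(t-\tau)$. With $\mathbf x=(\zeta,\xi,\sigma)$, \eqref{eq:err} becomes
\begin{equation}\label{eq:des}
\dot\zeta=i\rho\zeta+v+f_1,\quad\dot\xi=i\rho\zeta+f_2,\quad\dot\sigma=v_3+f_3,
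\end{equation}
where $|\mathbf f|\le C(|\mathbf d|+|\mathbf x|^2)$ near zero error. The measured signals are $\tilde w=\rho\zeta$, $\xi$ and $\sigma$. The transverse momentum error $l=\zeta-\xi$ satisfies $\dot l=v+f_1-f_2$.

\textit{Boundedness:} It suffices to treat $\mathbf f$ as an arbitrary forcing. Suppose that $\mathbf x(0)=0$ implies
\begin{equation}\label{eq:K}
|\mathbf x(t)|+|v(t)|+|v_3(t)|\le K\sup_{[0,t]}|\mathbf f| .
\end{equation}
In the nonlinear system with $|\mathbf d|\le\delta$, the quantity $Y(t)=\sup_{[0,t]}|\mathbf x|$ obeys $Y\le CK(\delta+Y^2)$ as long as it is small. By continuity, $Y\le2CK\delta$ for all time if $\delta$ is small enough. Hence $\G\le CK$.

\subsection{A time-invariant law}
\textit{Proposition 4:} Fix $b>a$, and let $\rho_0=(\rho_-+\rho_+)/2$. With $p$ the Laplace variable, define
\begin{equation}\label{eq:lawTI}
\begin{aligned}
v&=-\varepsilon k(p)\tilde w+\mu e^{-p\tau}\xi,\qquad v_3=-\tau^{-1}e^{-p\tau}\sigma,\\
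k(p)&=\exp\Big(-\tau\sqrt{(p+\mu-i\rho_0)^2+b^2}\Big),\\
\varepsilon&=\tau^{-2},\qquad\mu=\tau^{-3}e^{-b\tau}.
\end{aligned}
\end{equation}
This is a smooth time-invariant law, and $\G\le C\tau^3e^{b\tau}$.

\textit{Proof:} On $\Rea p\ge-\mu/4$ we have $|k|\le1$. There $e^{p\tau}k(p)$ is analytic and equals a constant plus $O(1/(1+|p|))$. So the law is causal and includes the delay. Returning to the body frame multiplies its kernels by $e^{-it}$, which preserves time invariance.

The spin loop is stable, since its gain times its delay is $1<\pi/2$. By time scaling, its peak gain is $O(\tau)$.

For the transverse loop, put
\[
\Lambda=p-i\rho+\varepsilon\rho k(p),\qquad\chi=p\Lambda-i\rho\mu e^{-p\tau}.
\]
The transfer matrix from $(f_1,f_2)$ to $(\zeta,\xi)$ is
\[
\frac1\chi\begin{bmatrix}p&\mu e^{-p\tau}\\ i\rho&\Lambda\end{bmatrix}.
\]
Let $\Rea p\ge-\mu/4$. If $|p-i\rho|\ge2\rho_+\varepsilon$, then $|\Lambda|\ge|p-i\rho|/2$. Otherwise $k(p)=k_0(1+O(1/\tau))$, where
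\[
k_0=\exp\big(-\tau\sqrt{b^2-(\rho-\rho_0)^2}\big)\ge e^{-b\tau}
\]
is real. Since $\varepsilon k_0\ge\tau\mu$, in both cases
\[
|\Lambda|\ge c(|p-i\rho|+\tau\mu).
\]
For a large constant $C'$ and $|p|\ge C'\mu$, it follows that $|\chi|\ge|p\Lambda|/2$. For $|p|\le C'\mu$ we have $\chi=-i\rho(p+\mu)+o(\mu)$. Hence
\[
|\chi|\ge c(|p|+\mu)(|p-i\rho|+\mu).
\]
Every transfer function from $(f_1,f_2)$ to $(\zeta,\xi,v)$ is therefore analytic in this half-plane and bounded by
\[
C\big((|p|+\mu)^{-1}+(|p-i\rho|+\mu)^{-1}\big).
\]
By the Paley--Wiener theorem, its kernel $g$ satisfies $\int e^{\mu t/2}|g|^2dt\le C/\mu$. Cauchy--Schwarz gives $\int|g|\,dt\le C/\mu$, which is \eqref{eq:K} with $K=C/\mu$. $\blacksquare$

Letting $b\downarrow a$ completes \eqref{eq:TI}. The estimates tolerate an error of $e^{-b\tau}/\tau$ in $e^{p\tau}k(p)$. This function is continuous on the closed half-plane, including infinity, so it can be replaced by a rational function. Laws of finite order therefore attain the same exponent.

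\subsection{A periodic law}
The two remaining laws apply pulses one after another. A \emph{pointing pulse} starting at $t_0$ has length $\tau+1$ and applies
\begin{equation}\label{eq:point}
v=\xi(t_0),\quad v_3=-\sigma(t_0)\quad\text{on }[t_0+\tau,t_0+\tau+1].
\end{equation}
For $\mathbf f=0$ it ends with $l=\zeta(t_0)$, $\sigma=0$ and $|\zeta|\le2|\zeta(t_0)|+|l(t_0)|$.

A \emph{nutation pulse} of length $L$ applies $v(t_0+t)=-k(t)\tilde w(t_0)$, with $k$ supported in $[\tau,L]$. Write $\hat k(\rho)=\int k(t)e^{-i\rho t}dt$. For $\mathbf f=0$ the pulse multiplies $|\zeta|$ by $|1-\rho\hat k(\rho)|$. It leaves $l$ unchanged if $\hat k(0)=0$.

The idea is to damp one narrow band of values of $\rho$ at a time. Each pulse amplifies a few bands to its right. These are repaired by their own pulses, which are applied more often.

\textit{Proposition 5:} For all large $\tau$ there is a linear periodic law, made of these pulses, with $\log\G\le C_*\sqrt{a\tau}$.

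\textit{Proof:} Let $n=\lceil C_1\sqrt{a\tau}\rceil$ and $\ell=n/(2\tau)$, where the absolute constant $C_1$ is fixed below. In this proof $C$ is absolute. Powers of $\tau$ and factors depending on the family are absorbed in $e^{Cn}$.

\textit{Construction of the pulses:} For $\Ima x\le0$ define, with principal branches continued to the real axis from below,
\[
E(x)=e^{1+\frac{3\pi}2-\sqrt{1-x^2}-3\arccos x}\Big(\frac{\sin(x/4)}{x/4}\Big)^2 .
\]
We have $\Rea\sqrt{1-x^2}\ge|\Ima x|$ and $\Rea\arccos x\ge0$. Hence
\begin{equation}\label{eq:E}
|E(x)|\le Ce^{-|\Ima x|/2}/(1+|x|^2).
\end{equation}
On $[-1,0]$ the function is real, with $0<E\le E(0)=1$. For $x\le-1$ we have $|E|\le e^{1-3\pi/2}<1/32$. Fix $h\in(0,1)$ such that $E\ge4/5$ on $[-h,0]$.

Let $\rho_j=\rho_-+jh\ell$ for $j=1,\dots,j_*$, where $j_*=\lceil2a/(h\ell)\rceil$. The bands $I_j=[\rho_j-h\ell,\rho_j]$ cover $[\rho_-,\rho_+]$. Put
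\[
B_j(\rho)=\frac\rho{\rho_j}E(x),\qquad x=\frac{\rho-\rho_j}\ell .
\]
For large $\tau$, \eqref{eq:E} gives $|B_j|\le Ce^{-|\Ima x|/2}/(1+|x|)$. For real $\rho>0$ and an absolute constant $X$:
\begin{itemize}
\item $B_j\in[0,1]$ if $-1\le x\le0$;
\item $B_j\ge3/4$ on $I_j$;
\item $|B_j|\le1/32$ if $x\le-1$ or $x\ge X$.
\end{itemize}

Let $\mathcal B_n$ be the binomial tail \eqref{eq:bin}, and put $\hat g_j=\mathcal B_n(B_j)/\rho^2$. The polynomial $\mathcal B_n$ vanishes to order $n$ at zero. So $\hat g_j$ is analytic in the lower half-plane, and
\[
|\hat g_j(\rho)|\le e^{Cn}e^{-\tau|\Ima\rho|}(1+|x|^2)^{-2}.
\]
By Paley--Wiener, it is the transform of a function $g_j$ supported in $[\tau,\infty)$.

Both $E$ and $xE$ are bounded and H\"older continuous of order $1/2$ on the real line. Thus $\hat g_j$ has H\"older constant at most $e^{Cn}$. Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$, and define
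\[
k_j=-i\frac d{dt}\big(g_j(t)\psi(t/L)\big).
\]
The cutoff convolves $\hat g_j$ with an approximate identity of width $1/L$. This changes it by at most $e^{Cn}L^{-1/2}$. We can therefore take $L\le e^{Cn}$ such that
\[
|\rho\hat k_j(\rho)-\mathcal B_n(B_j(\rho))|\le4^{-n}\quad\text{on }[\rho_-,\rho_+].
\]
The kernel $k_j$ is supported in $[\tau,L]$ and has $\hat k_j(0)=0$. Fourier inversion gives $|k_j|\le e^{Cn}$.

By \eqref{eq:binest}, on $[\rho_-,\rho_+]$ we have $\log|1-\rho\hat k_j(\rho)|\le b_j(\rho)$, where
\[
b_j(\rho)=\begin{cases}-n/4,&\rho\in I_j,\\ C_0n,&\rho_j<\rho<\rho_j+X\ell,\\ 2\cdot4^{-n},&\text{otherwise},\end{cases}
\]
and $C_0$ is absolute. For each $\rho$ the middle case occurs for at most $X/h+1$ indices. Hence
\begin{equation}\label{eq:local}
\textstyle\sum_j|b_j(\rho)|\le Cn .
\end{equation}

\textit{The schedule:} Fix an integer $\beta\ge2+8C_0$. Since $j_*\le4n/(hC_1^2)+1$, we can fix $C_1$ so that $\beta^{j_*}\le4^n$. If $\rho\in I_m$, the middle case requires $j<m$. Therefore
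\begin{equation}\label{eq:net}
\sum_j\beta^jb_j(\rho)\le\beta^mn\Big(\frac{C_0}{\beta-1}-\frac14\Big)+4\le-\frac n8 .
\end{equation}
A \emph{sweep} uses pulse $j$ exactly $\beta^j$ times. Give these copies the labels $1/\beta^j,2/\beta^j,\dots,1$. Apply all pulses in increasing order of label, breaking ties arbitrarily. A sweep lasts at most $e^{Cn}$. By \eqref{eq:net} it multiplies $|\zeta|$ by at most $e^{-n/8}$, and it preserves $l$.

Now take any run of consecutive pulses whose labels span an interval of length $\Delta$. The number of copies of pulse $j$ in it differs from $\Delta\beta^j$ by at most two. By \eqref{eq:local} and \eqref{eq:net}, the logarithm of its multiplier is at most
\[
\textstyle\Delta\sum_j\beta^jb_j+2\sum_j|b_j|\le Cn .
\]
Thus the amplifications of the different pulses do not accumulate.

\textit{The gain:} One period of the law is a pointing pulse followed by a sweep. For $\mathbf f=0$ it at least halves $|l|+4|\zeta|+|\sigma|$.

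An impulse of $\mathbf f$ evolves freely until the next pulse starts. Over the rest of that period its effect on the state and the moment is at most $e^{Cn}$. This follows from the bounds on runs, on $k_j$ and on $L$. Afterwards the effect decays by a factor of two per period. Integrating the impulse response gives \eqref{eq:K} with $K=e^{Cn}$. $\blacksquare$

\subsection{A law that is not smooth at zero error}
Let $t_s=1/\rho_+$. An \emph{estimation pulse} starting at $t_0$ has length $t_s+\tau+2\pi/\rho_-$. Let $\hat\rho$ be the smallest minimizer over $[\rho_-,\rho_+]$ of
\[
|\tilde w(t_0+t_s)-e^{i\hat\rho t_s}\tilde w(t_0)| .
\]
The pulse applies
\begin{equation}\label{eq:est}
v(t)=-\frac1{2\pi}e^{i\hat\rho(t-t_0)}\tilde w(t_0)
\end{equation}
for a time $2\pi/\hat\rho$, beginning at $t_0+t_s+\tau$. Otherwise it applies no moment.

\textit{Proposition 6:} Repeat the cycle consisting of an estimation pulse, a pointing pulse and an estimation pulse. This law has $\G\le C\tau$.

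\textit{Proof:} Let $\bar f$ bound $|\mathbf f|$ during the cycle. No moment acts between the two samples, so the true $\rho$ has residual at most $C\bar f$. Hence
\[
|e^{i\hat\rho t_s}-e^{i\rho t_s}|\,|\tilde w(t_0)|\le C\bar f .
\]
Both phases lie in $(0,1]$, so $|\hat\rho-\rho|\,|\zeta(t_0)|\le C\bar f$.

The contribution of \eqref{eq:est} to $e^{-i\rho(t-t_0)}\zeta(t)$ is
\[
-\frac{\rho\zeta(t_0)}{2\pi}\int e^{i(\hat\rho-\rho)(t-t_0)}dt=-\zeta(t_0)+O(\tau\bar f).
\]
Also $\int v\,dt=0$. Thus an estimation pulse ends with $|\zeta|\le C\tau\bar f$, and changes $l$ and $\sigma$ by at most $C\tau\bar f$.

The pointing pulse \eqref{eq:point} then makes $l$ and $\sigma$ of order $\tau\bar f$. The second estimation pulse restores the same bound for $\zeta$. So every cycle ends with $|\mathbf x|\le C\tau\bar f$, whatever its initial state.

Within a cycle, the state and the moment are at most $C$ times the norm of its initial state, plus $C\tau\bar f$. This is \eqref{eq:K} with $K=C\tau$, and Proposition 1 is proved. $\blacksquare$

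\section{Conclusions}
For a frictionless axisymmetric body with uncertain inertia and a delayed moment, the best PDAV envelope at high spin is set by the class of the law. No choice of order or tuning lets a smooth time-invariant law avoid the exponent $a\tau$. Time variation reduces the exponent to the order of $\sqrt{a\tau}$, and no further. An estimator that is insensitive to the size of the error, and hence not differentiable at zero, attains the linear growth that the delay alone imposes.

The results are asymptotic in $\tau$ and concern the small-signal gain. They do not exclude good behavior of smooth adaptive laws at finite amplitudes, or of schemes that keep the body deliberately excited. The periodic law establishes a growth rate and is not proposed as a practical design. The best constant in \eqref{eq:TV} and matching upper bounds for asymmetric bodies are not determined here.

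\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX}
The matrix $\mathbf r^\times$ is defined by $\mathbf r^\times\mathbf y=\mathbf r\times\mathbf y$.

\textit{Phragm\'en--Lindel\"of estimate:} Let $A$ be bounded and analytic for $\Rea s>0$, with $A(s)=O(s^2e^{-\tau s})$ as $s\to+\infty$ along the reals. Then
\begin{equation}\label{eq:PL}
|A(s)|\le e^{-\tau\Rea s}\sup|A| .
\end{equation}
Indeed, for $\tau'<\tau$ the function $Ae^{\tau's}$ has exponential type and is bounded on the edges of both quadrants. It is therefore bounded in the half-plane, and the maximum principle applies. Let $\tau'\uparrow\tau$.

\textit{Schwarz--Pick estimate:} Let $P$ map the right half-plane analytically into the unit disc, and let $0<x\le x'$. The points $x+i\nu$ and $x'+i\nu$ are at hyperbolic distance $\log(x'/x)$, so
\begin{equation}\label{eq:SP}
1-|P(x+i\nu)|\ge\frac x{2x'}\big(1-|P(x'+i\nu)|\big).
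\end{equation}

\textit{Binomial tail:} The polynomial
\begin{equation}\label{eq:bin}
\mathcal B_n(B)=\sum_{k=n}^{2n}\binom{2n}kB^k(1-B)^{2n-k}
\end{equation}
maps $[0,1]$ into $[0,1]$. Bounding the sum of the binomial coefficients by $4^n$ gives
\begin{equation}\label{eq:binest}
\begin{aligned}
|\mathcal B_n(B)|&\le\big(4|B|(1+|B|)\big)^n,&&B\in\mathbb C,\\
1-\mathcal B_n(B)&\le(3/4)^n,&&B\in[3/4,1].
\end{aligned}
\end{equation}
In particular $|\mathcal B_n(B)|\le4^{-n}$ for $|B|\le1/32$.

\end{document}
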